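# Velocity Tails and Uniqueness of the Gaussian Phase in Log-Correlated Decaying Burgers Turbulence

Claude

*Autonomous unpublished manuscript*

PACS 05.40.-a, 47.27.eb

**Abstract.** We ask which Gaussian initial conditions keep the one-point velocity of decaying Burgers turbulence Gaussian. We work in any dimension $d$, at any fixed viscosity $\nu>0$, with an initial potential whose covariance is a logarithm plus a continuous function $h$. At and below the freezing viscosity $\nu_c$ we require $h\in C^{d+1}$, and below $\nu_c$ we define the solution through the frozen, atomic chaos. We prove a sharp asymptotic formula for the probability of velocities of order $1/t$ as $t\to0$. It shows that one-point statistics determine the whole initial covariance. Within this class, the velocity is Gaussian along a sequence of times tending to zero if and only if $d=1$, $\nu\ge\nu_c$ and, up to a uniform flow, the potential is the purely logarithmic one of Fyodorov, Le Doussal and Rosso. For purely logarithmic potentials the formula gives the velocity tail at every time, with an explicit constant when $d=1$.

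---

The unforced Burgers equation $\partial_tv+(v\cdot\nabla)v=\nu\nabla^2v$, started from a Gaussian potential flow, is one of the simplest settings in which a nonlinear evolution produces non-Gaussian statistics; see [1] for a review. The outcome depends on the initial energy spectrum $E_0(k)\sim k^n$. In the inviscid limit, (i) white-noise velocity in $d=1$ develops cubic exponential tails [2], (ii) saddle-point calculations describe the rare events for power laws with $n<1$ [3], and (iii) short-range potentials return to a Gaussian velocity as $t\to\infty$ [4]. The marginal case $n=1$ is strikingly different. For $d=1$, Fyodorov, Le Doussal and Rosso [5] found by replicas and random matrix dualities that the one-point velocity is *exactly* Gaussian at all times above a freezing viscosity. They computed low cumulants in the frozen phase, see also [6], and expected qualitatively similar behaviour in higher dimensions. It does not seem to have been asked how exceptional this Gaussian phase is. Does it survive a change of the correlations at large or intermediate distances, or a change of dimension? The purpose of this Letter is to answer that question.

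Within the class specified below, the phase survives no such change except the addition of a uniform flow. The reason is that the far tail of the one-point velocity distribution contains a copy of the initial covariance function. We obtain this tail above, at and below freezing. Our framework is Gaussian multiplicative chaos, whose relevance to the model is noted in [7] and whose frozen phase was constructed in [8]. The exact random matrix description of chaos on the circle [9] is tied to one covariance in one dimension, and we do not use it. The closest earlier results are the tail asymptotics for the chaos integral of a fixed test function, due to Rhodes and Vargas [10] and Wong [11,12]. We use Wong's theorems as input, together with the idea from these works that a large mass comes from a single point. Here, however, we need a local limit theorem for a *ratio* of chaos integrals with exponentially varying weights.

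We begin with the model. Let $v(x,0)=\nabla V(x)$, where $V$ is a centred Gaussian field on $\mathbb R^d$, defined up to an additive constant, with

$$\mathbb E\,V(y)V(z)=K(y-z),\qquad K(y)=-2g^2\ln|y|+h(y).\tag{1}$$

This is understood against test functions of zero integral. Here $g\ge0$, and $h$ is even and continuous with $h(0)=0$. We assume neither isotropy nor decay of correlations. The model of [5], with its cutoffs removed, is $d=g=1$, $h=0$. Put $T=2\nu$, $\beta=1/T$ and $T_c=g/\sqrt d$. If $T\le T_c$ we assume in addition that $h\in C^{d+1}$.

The Cole–Hopf solution is $v=-T\nabla_x\ln\int e^{-|y-x|^2/2Tt}M(dy)$, where $M$ represents $e^{-\beta V}dy$. By homogeneity we may take $x=0$. With $\tau=Tt$,

$$v(0,t)=-\frac Xt,\qquad X=\langle y\rangle=\frac{\int y\,e^{-|y|^2/2\tau}M(dy)}{\int e^{-|y|^2/2\tau}M(dy)}.\tag{2}$$

For $g=0$ we assume that $V$ has continuous paths and set $M=e^{-\beta V}dy$. For $g>0$ the substitution $(V,T,t)\to(V/g,T/g,gt)$ reduces everything to $g=1$. Let $V_\epsilon$ be the convolution of $V$ with a smooth, radial, compactly supported mollifier at scale $\epsilon$, and fix the additive constant by $V_1(0)=0$. The measure $M$ is then defined as follows.

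* For $T>T_c$, it is the limit in probability of $\epsilon^{\beta^2}e^{-\beta V_\epsilon}dy$ [13].
* For $T=T_c$, it is the same limit with an extra factor $\sqrt{\ln(1/\epsilon)}$ [14]. We call it $M_c$.
* For $T<T_c$, it is the atomic measure with $\mathbb E[e^{-\int\psi\,dM}\mid M_c]=\exp(-\int\psi^{T/T_c}dM_c)$ for $\psi\ge0$. This is the limit proved in [8] for the fields and cutoffs considered there. We take it as the definition of the frozen solution.

**Theorem 1.** *Under these assumptions let $g=1$, fix $T>0$, and set*

$$\alpha=\max(dT,\sqrt d),\qquad \omega=\begin{cases}d(d-1)T^2,&T\ge T_c,\\ d+1-T/T_c,&T<T_c.\end{cases}$$

*There is a constant $A=A(d,T)>0$, independent of $h$, such that the function*

$$\mathcal P_t(v)=A\Big(\frac{\alpha t}{2\pi}\Big)^{d/2}(\alpha t|v|^2)^{\omega}\exp\Big[-\frac{\alpha t|v|^2}2-\alpha^2h(tv)\Big]\tag{3}$$

*satisfies, for every fixed ball $B$,*

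$$\mathbb P\big(v(0,t)\in u+B\big)\sim\int_{u+B}\mathcal P_t(v)\,dv\qquad(t\to0),\tag{4}$$

*uniformly for $tu$ in compact subsets of $\mathbb R^d\setminus\{0\}$. If $h=0$, then $\mathbb P(|v(0,t)|>s)\sim\int_{|v|>s}\mathcal P_t$ as $s\to\infty$, at every $t>0$. Moreover $A(1,T)=1$ for $T\ge1$, and*

$$A(d,T)=\frac{A(d,T_c)}{2\,\Gamma(1-T/T_c)}\qquad(T<T_c).\tag{5}$$

Taking $u=r/t$ in (4) recovers $h(r)$ for each $r\ne0$. Thus the one-point distributions along any sequence $t_j\to0$ determine the law of the entire initial velocity field. The answer to our question follows from this.

**Theorem 2.** *Under the same assumptions, with $g\ge0$, fix $T>0$. The vector $v(0,t_j)$ is Gaussian (possibly degenerate) along some sequence $t_j\to0$ if and only if*

*(a) the initial velocity is spatially uniform, or*

*(b) $d=1$, $0<g\le T$ and $h(y)=-Sy^2/2$ for some $S\ge0$.*

*In these cases it is Gaussian at all times. In case (b) its variance is $g^2/(Tt)+S$.*

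The term $-Sy^2/2$ describes an independent uniform flow of variance $S$. Sufficiency in (b) is the prediction of [5], for which we include a short proof. The new statement is necessity. In particular, for $d\ge2$ the purely logarithmic model is not Gaussian at any viscosity $\nu>0$. For the frozen phase of [5], where $d=1$, $h=0$ and $0<T<1$, the tail is given explicitly by

$$\mathcal P_t(v)=\sqrt{\frac t{2\pi}}\;\frac{(tv^2)^{2-T}}{2\,\Gamma(1-T)}\,e^{-tv^2/2}.$$

Case (b) provides a check on (3). For $g=1$ and $v=r/t$, the Gaussian exponent $-v^2/[2(1/Tt+S)]$ equals $-Tr^2/2t+T^2Sr^2/2+o(1)$. The second term is indeed $-\alpha^2h(r)$.

We turn to the proofs, taking $g=1$ until the case $g=0$ is treated at the end. The Gaussian phase itself comes from an identity of Stein type [15]. Let $h=0$ and $T\ge T_c$, and replace $V$ for the moment by $V_\epsilon$, with covariance $K_\epsilon$. Write $\mu(y)$ for the normalized Gibbs density in (2). Integration by parts in $y$ gives $X=-t\langle\nabla V_\epsilon\rangle$. Also

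$$\frac{\delta\mu(y)}{\delta V_\epsilon(z)}=-\beta\mu(y)[\delta(y-z)-\mu(z)],\qquad \frac{\delta X}{\delta V_\epsilon(z)}=-\beta\mu(z)(z-X).$$

Apply Gaussian integration by parts to $\mathbb E[\langle\partial_iV_\epsilon\rangle F(X)]$, with $F$ a polynomial or a smooth function of compact support. The first derivative above contributes nothing, because $\nabla K_\epsilon$ is odd. Symmetrizing the second in two independent Gibbs samples $y,z$ yields

$$\mathbb E[X_iF(X)]=\beta t\sum_j\mathbb E\big[\partial_jF(X)\,\langle H_{ij}^\epsilon(y-z)\rangle\big],\qquad H^\epsilon_{ij}(y)=-\tfrac12y_j\partial_iK_\epsilon(y).\tag{6}$$

The kernel $H^\epsilon$ is bounded uniformly in $\epsilon$, and tends to $y_iy_j/|y|^2$ uniformly away from the origin. By (6), every moment of $X$ is bounded uniformly in $\epsilon$. Homogeneity gives $\mathbb E\,\nabla\!\cdot v=0$, that is, $\mathbb E\langle|y|^2\rangle=\mathbb E|X|^2+d\tau$. Hence neither mass nor first moment escapes to infinity, and the Gibbs measure and $X$ converge in probability as $\epsilon\to0$.

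For $T\ge T_c$ the limit has no atoms [7,16], so (6) holds in the limit with kernel $y_iy_j/|y|^2$. When $d=1$ this kernel is $1$, and $\mathbb E[XF(X)]=\beta t\,\mathbb EF'(X)$. Therefore $X$ is centred Gaussian with variance $\beta t$. Adding an independent uniform flow $U$ changes $v$ into $U+v(x-Ut,t)$, so it convolves the one-point law with the law of $U$. This proves sufficiency in Theorem 2.

For Theorem 1 we need some notation and some known facts. Let $\iota=1$ if $T<T_c$ and $\iota=0$ otherwise, and set

$$p=\alpha T,\qquad Q=\alpha+d/\alpha,\qquad b=\alpha^2+d/2.$$

Then $\omega=\alpha^2-p+\iota$, $\alpha Q-\alpha^2=d$ and $\alpha Q+\alpha^2=2b$. The letters $c,C$ denote positive constants that may change from line to line.

Fix $L$ so large that $2\ln(L/|y-z|)$ is a covariance on $B(0,2)$. We call the corresponding field the *reference field*. Its measure is $M^\circ$, and $\mathcal M=M^\circ(B(0,1))$. In all three regimes, shrinking the field spatially by a factor $\ell$ and adding a constant $N$ multiplies masses by $\ell^{\beta Q}e^{-\beta N}$. The variable $\mathcal M$ has all negative moments, and

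$$\mathbb P(\mathcal M>s)\sim c_0\,s^{-p}(\ln s)^\iota\quad(s\to\infty),\qquad c_0>0.\tag{7}$$

For $T\ge T_c$ the negative moments are in [7,16]. The tail (7) is the main theorem of [11] for $T>T_c$, and of [12] for $T=T_c$.

For $T<T_c$ we have $p=T/T_c$, and for disjointly supported $\psi_i$, jointly in law,

$$\int\psi_i\,dM=\mathsf s_i\Big(\int\psi_i^{\,p}\,dM_c\Big)^{1/p}.\tag{8}$$

The $\mathsf s_i$ are independent of each other and of $M_c$, with $\mathbb Ee^{-\lambda\mathsf s}=e^{-\lambda^p}$. They have all negative moments, $\mathbb E\,\mathsf s^{-p}=1/\Gamma(1+p)$, and $\mathbb P(\mathsf s^p>s)\sim1/[\Gamma(1-p)s]$. A product of independent positive variables with tails $a/s$ and $a'/s$ has tail $aa'\ln s/s$. So (7) and the negative moments extend to the frozen phase, with

$$c_0(T)=p\,c_0(T_c)/\Gamma(1-p).\tag{9}$$

To pass from the reference field to (1) we use a form of Kahane's interpolation [17].

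**Lemma 1.** *Let $w=a_0+\sum_{i=1,2}a_i\ln\int_{B_i}\psi_i\,dM$, where the balls $B_i$ have disjoint closures, the $\psi_i$ are positive and continuous, and $|a_1|,|a_2|\le1$. Let $\tilde w$ be the same quantity for a second field, whose covariance differs from the first by at most $\eta$ near $B_1\cup B_2$. If $a_1+a_2=0$, it suffices that this hold modulo kernels $k(y)+k(z)$. Let $f$ and $F>0$ be bounded $C^2$ functions with $|f'|+|f''|\le\kappa F$ and $|F'|+|F''|\le\kappa F$. Then*

$$|\mathbb Ef(w)-\mathbb Ef(\tilde w)|\le(e^{C\kappa\eta}-1)\,\mathbb EF(\tilde w),$$

*where $C$ depends only on $d$ and $T$.*

*Proof.* By (8), conditioning on the $\mathsf s_i$ reduces the claim to $T\ge T_c$. Mollify the two fields, take them independent, and let $w_s$ correspond to $\sqrt s\,V_\epsilon+\sqrt{1-s}\,\tilde V_\epsilon$. With $\mu_i$ the normalized Gibbs measure on $B_i$, the first two functional derivatives of $w$ are

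$$-\beta\sum_i a_i\mu_i,\qquad \beta^2\sum_i a_i(\mu_i\delta-\mu_i\otimes\mu_i).$$

Both have bounded total variation. If $a_1+a_2=0$, both annihilate constants in each variable. Gaussian integration by parts therefore bounds $|\partial_s\mathbb Ef(w_s)|$ and $|\partial_s\mathbb EF(w_s)|$ by $C\kappa\eta\,\mathbb EF(w_s)$. Apply Gronwall's inequality and let $\epsilon\to0$. ∎

Take $f=F=(e^{-qw}+1/n)^{-1}$ and let $n\to\infty$. On balls of radius $\ell\le1$ in a fixed bounded region, compare $V$ with independent shrunken reference fields, so that $\eta\le C(1+\ln(1/\ell))$. For two such balls $B,B'$ at distance at least $\ell$, this gives

$$\mathbb E\,M(B)^q\le C\ell^{-C}\quad(-\infty<q<p),\qquad \mathbb E\,[M(B)M(B')]^q\le C\ell^{-C}\quad(0<q<p),\tag{10}$$

with $C$ depending on $q$. These bounds also hold for $M^\circ$. At large distances, the law of $e^{\beta V_1(x)}M(B(x,1))$ does not depend on $x$, and $\mathbb EV_1(x)^2\le C|x|^2$. By Borel–Cantelli the integrals in (2) converge almost surely. By Cauchy–Schwarz,

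$$\mathbb E\,M(B(x,1))^q\le Ce^{C|x|^2}\qquad(0<q<p/2).\tag{11}$$

We also need one negative moment precisely. Let $\mathcal Z_\lambda(s)=\int_{|z|<\lambda}e^{-|z|^2/2s}M^\circ(dz)$ and $\Psi(s)=s^b\,\mathbb E\mathcal Z_1(s)^{-p}$. We claim that

$$\Psi(s)\to c_1\in(0,\infty)\qquad(s\to0).\tag{12}$$

On $B(0,\lambda)$, the reference field equals in law its shrunken copy plus an independent Gaussian constant of variance $2\ln(1/\lambda)$. Hence

$$s^b\,\mathbb E\mathcal Z_\lambda(s)^{-p}=\Psi(s/\lambda^2).$$

Since $\mathcal Z_\lambda\le\mathcal Z_1$, the function $\Psi$ is nondecreasing and $c_1\ge0$ exists. For small $q>0$,

$$\mathcal Z_{1/2}^{-p}-\mathcal Z_1^{-p}\le C\,\mathcal Z_{1/2}^{-p-q}\,(e^{-1/8s}\mathcal M)^q.$$

By (10), applied to $B(0,\sqrt s)$, and Cauchy–Schwarz, it follows that $\Psi(4s)-\Psi(s)\le Ce^{-c/s}$ for small $s$. If $c_1$ were zero, summation would give $\Psi(s)\le Ce^{-c/s}$. This contradicts $\Psi(s)\ge s^b\,\mathbb E\mathcal M^{-p}$, and (12) follows. In the frozen phase, (8) gives

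$$c_1(T)=p^{\,b}c_1(T_c)/\Gamma(1+p).\tag{13}$$

We shall show that a velocity of order $1/t$ arises when one narrow well of the potential, at a distance of order one, outweighs the neighbourhood of the origin. To measure this competition, fix a small $\rho>0$, put $\ell=\tau^2$, and define

$$Z_0=\int_{|z|<\rho}e^{-|z|^2/2\tau}M(dz),\qquad \Xi_y=\frac{Z_0\,e^{|y|^2/2\tau}}{\tau\,M(B(y,\ell))}.$$

Write $|B_\ell|$ for the volume of a ball of radius $\ell$. The symbol $o_\rho(1)$ denotes a quantity that vanishes when first $\tau\to0$ and then $\rho\to0$.

**Lemma 2.** *Let $\|f\|=\sup_{x>0}(1+x)^{p+1}(|f|+|xf'|+|x^2f''|)$. Uniformly in $f$, and in $y$ in a compact subset of $\mathbb R^d\setminus\{0\}$,*

$$\mathbb Ef(\Xi_y)=|B_\ell|\,\Pi(y)\Big[\int_0^\infty f(x)\,px^{p-1}dx+o_\rho(1)\|f\|\Big],\tag{14}$$

*where*

$$\Pi(y)=\frac{c_0c_1}{L^{2\alpha^2}|B_1|}\,\tau^{p-b}\Big(\frac{|y|^2}{2\tau}\Big)^{\iota}\exp\Big[-\alpha^2K(y)-\frac{p|y|^2}{2\tau}\Big].$$

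*Proof.* Up to an error $o_\rho(1)$, the covariance (1) equals $-2\ln|z-z'|$ within each of the balls $B(0,\rho)$ and $B(y,\ell)$. Between them it equals the constant $K(y)$, with the same error. Place independent shrunken reference fields on the two balls, and add to the second an independent centred Gaussian $N$ of variance

$$\sigma^2=-2K(y)-2\ln(L^2\rho\ell).$$

This is positive for small $\tau$. The covariance of the resulting field agrees with the one just described modulo $k(z)+k(z')$. Here $k=\ln L\rho$ on the first ball and $k=\ln L\ell+\sigma^2/2$ on the second. By Lemma 1, with $w=\ln\Xi_y$ and $F=(1+e^w)^{-p-1}$, it suffices to prove (14) for this field.

For it, $\Xi_y=\Lambda/\mathcal M$ in law, where

$$\Lambda=e^{|y|^2/2\tau}\Lambda_0,\qquad \Lambda_0=\tau^{-1}(\rho/\ell)^{\beta Q}e^{\beta N}\mathcal Z_1(\tau/\rho^2),$$

and $\mathcal M$, $N$, $\mathcal Z_1$ are independent. We use (12) and $\mathbb Ee^{-\alpha N}=e^{-\alpha^2K(y)}(L^2\rho\ell)^{-\alpha^2}$. The powers of $\rho$ cancel, and

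$$\mathbb E\Lambda_0^{-p}\sim c_1L^{-2\alpha^2}\ell^d\,\tau^{p-b}e^{-\alpha^2K(y)}.\tag{15}$$

Now weight the probability by $\Lambda_0^{-p}/\mathbb E\Lambda_0^{-p}$. By (10) and (15), the weighted means of $\Lambda_0^{\pm p}$ are at most $\tau^{-C}$. Jensen's inequality shows that the weighted mean of $|\ln\Lambda_0|$ is $O(\ln(1/\tau))$. Hence $2\tau\ln\Lambda/|y|^2\to1$ in weighted $L^1$.

Condition on $\Lambda$ and use (7), together with the global bound $\mathbb P(\mathcal M>s)\le Cs^{-p}(1+|\ln s|)^\iota$. For each $x>0$ this gives

$$\frac{\mathbb P(\Xi_y<x)}{|B_\ell|\Pi(y)}\to x^p,\qquad \frac{\mathbb P(\Xi_y<x)}{|B_\ell|\Pi(y)}\le Cx^p(1+|\ln x|).$$

Finally $\mathbb Ef(\Xi_y)=-\int_0^\infty f'(x)\,\mathbb P(\Xi_y<x)\,dx$, and dominated convergence gives (14). ∎

*Proof of Theorem 1.* Let $r_0\le|r|\le r_1$ with $r_0>0$, let $\varphi$ be smooth with compact support, and take $\rho<\min(1,r_0/10)$. We compare

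$$G=\varphi\Big(\frac{X-r}\tau\Big)\quad\text{with}\quad \tilde G=\int_{\mathcal A}\varphi\Big(\frac{y-r}\tau-r\,\Xi_y\Big)\frac{dy}{|B_\ell|},$$

where $\mathcal A=\{r_0/2\le|y|\le R+1\}$. The radius $R>r_1$ is large and independent of $\rho$.

Put $\delta=\rho^2/20$, and cover $B(0,R+2)$ by $O(\tau^{-3d})$ balls of radius $\tau^3$. Call one of them a *spike* if its mass is at least $e^{(|r|^2/2-2\delta)/\tau}$. Consider three events.

1. $\int_{|y|>R}(1+|y|)e^{-|y|^2/2\tau}M(dy)\le e^{-1/\tau}$.
2. $Z_0\ge e^{-\delta/\tau}$.
3. Every ball of the cover at distance at least $\tau^3$ from a spike has mass at most $e^{3\delta/\tau}$.

Each fails with probability $O(e^{-p|r|^2/2\tau-c_\rho/\tau})$ for some $c_\rho>0$. For the first, a small fractional moment of the integral is at most $Ce^{-cR^2/\tau}$ by (11), and $R$ is large. For the second, use $Z_0\ge e^{-1/2}M(B(0,\sqrt\tau))$ and a negative moment of high order in (10). For the third, (10) bounds the probability by $\tau^{-C}e^{-q(|r|^2/2+\delta)/\tau}$, and we take $q$ close to $p$.

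Both $G$ and $\tilde G$ are bounded by a power of $1/\tau$. The failures therefore contribute $o(\tau^d\Pi(r))$ to their means. From now on we work on the intersection of the three events, with $\tau$ small.

Put $k_y=1+|y-r|/\tau$. If the integrand of $\tilde G$ is nonzero at $y$, then $y=(1+\tau\Xi_y)r+O(\tau)$, and so

$$|y|-|r|\ge c\tau k_y-C\tau,\qquad \Xi_y\le Ck_y.\tag{16}$$

In particular $\tau\Xi_y\le C$, which implies $M(B(y,\ell))\ge c\,e^{(|r|^2/2-\delta)/\tau}$. Thus $B(y,\ell)$ meets a spike.

If there is no spike, then $\tilde G=0$. In that case the region $|y|^2>|r|^2-\delta$ contributes at most $\tau^{-C}e^{-3\delta/2\tau}=o(Z_0)$ to the integrals in (2). Hence $|X|^2\le|r|^2-\delta+o(1)$, and $G=0$ as well.

Suppose there is a spike, with centre $y_*$, and let $B_*=B(y_*,5\tau^3)$. The rest of $B(0,R+2)$ has mass at most $\tau^{-C}e^{3\delta/\tau}$. Since $\rho^2/2=10\delta$, the complement of $B(0,\rho)\cup B_*$ contributes at most $e^{-5\delta/\tau}Z_0$ to the integrals in (2). If $|y_*|<2r_0/3$, both $G$ and $\tilde G$ vanish. By the first event they also vanish if $|y_*|>R+1/2$.

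In the remaining case set

$$\Xi=\frac{Z_0\,e^{|y_*|^2/2\tau}}{\tau M(B_*)},\qquad \zeta=\frac{\tau\Xi}{1+\tau\Xi}.$$

Let $X_0$ be the Gibbs barycentre of $B(0,\rho)$, so that $|X_0|\le\rho$. Then

$$X=y_*-\zeta\,(y_*-X_0)+O(\tau^2).\tag{17}$$

For $|y-y_*|\le\ell-5\tau^3$ we have $\Xi_y=\Xi\,(1+O(\tau))$. In the shell $\big||y-y_*|-\ell\big|\le5\tau^3$, whose volume is $O(\tau)|B_\ell|$, we have $\Xi_y\ge\Xi/2$. Beyond this shell the integrand of $\tilde G$ vanishes.

If $G\ne0$, then $X=r+O(\tau)$, and (17) gives

$$1-\zeta\ge c,\qquad |y_*|-|r|\ge c\zeta-C\tau,\qquad |y_*-r|\le C(\zeta+\tau).$$

So whenever $G$ or $\tilde G$ is nonzero, (16) holds throughout $B(y_*,\ell-5\tau^3)$, after adjusting the constants. On that ball, the arguments of $\varphi$ in $G$ and $\tilde G$ differ by at most

$$C\,\Xi\,(\rho+|y_*-r|+\tau\Xi+\tau)+C\tau\le C(\rho+\tau)k_y^2.$$

Let $\mathcal C\subset\mathcal A$ be the deterministic set on which the first inequality of (16) holds. We have proved that, in all cases,

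$$|G-\tilde G|\le C(\rho+\tau)\int_{\mathcal C}k_y^2\,\mathbf 1\{\Xi_y\le Ck_y\}\frac{dy}{|B_\ell|},\tag{18}$$

with constants independent of $\rho$.

On $\mathcal C$ we have $\Pi(y)\le C\,\Pi(r)e^{-ck_y}$. Lemma 2 with $f=(1+x)^{-p-1}$ gives $\mathbb P(\Xi_y\le Ck_y)\le Ck_y^{p+1}|B_\ell|\Pi(y)$. The right side of (18) therefore has mean $o_\rho(1)\,\tau^d\Pi(r)$.

To compute $\mathbb E\tilde G$, apply Lemma 2 to $f(x)=\varphi((y-r)/\tau-rx)$. This function vanishes unless $y\in\mathcal C$, and $\|f\|\le Ck_y^{p+3}$. Substitute $y=r+\tau(a+rx)$, for which

$$\Pi(y)/\Pi(r)\to e^{-p\,r\cdot a-p|r|^2x}.$$

Dominated convergence and integration over $x$ give

$$\mathbb EG=\tau^d\,\Pi(r)\Big[\frac{\Gamma(1+p)}{(p|r|^2)^p}\int\varphi(a)e^{-p\,r\cdot a}da+o_\rho(1)\Big],\tag{19}$$

uniformly in $r$. Neither $\mathbb EG$ nor the main term depends on $\rho$, so the error is in fact $o(1)$ as $\tau\to0$.

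Since $X=-tv$, a window of size $\tau$ for $X$ is a window of fixed size for $v$. Approximate the indicator of a ball from above and below, and use $\tau/p=t/\alpha$ and $e^{-\alpha^2K(r)}=|r|^{2\alpha^2}e^{-\alpha^2h(r)}$. Then (19) becomes (3) and (4), with

$$A=\frac{(2\pi)^{d/2}\,\Gamma(1+p)\,c_0c_1}{L^{2\alpha^2}|B_1|\,p^{\,b}(2p)^\iota}.$$

Inserting (9) and (13) gives (5). Comparison with the Gaussian law obtained from (6) gives $A(1,T)=1$ for $T\ge1$.

It remains to treat the tail for $h=0$. Integrate (19) over $r$, with a nonnegative $\varphi$ of arbitrarily small support. This shows that the probability of the shell $1\le t|v|<2$ is asymptotic to the integral of $\mathcal P_t$ over it. When $h=0$, scale invariance makes the law of $\sqrt t\,v(0,t)$ independent of $t$. The same equivalence therefore holds for the shells $s\le|v|<2s$ as $s\to\infty$ at fixed $t$. Summing over dyadic shells completes the proof. ∎

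*Proof of necessity in Theorem 2.* First let $g=1$, and suppose that $X$ is Gaussian at times $t_j\to0$. By (4) it charges shrinking neighbourhoods of $d+1$ affinely independent points, so it is nondegenerate for large $j$. With $\theta_j=t_j/\alpha$, write its density as

$$A(2\pi\theta_j)^{-d/2}\theta_j^{-\omega}\exp\big[-|y|^2/2\theta_j+q_j(y)\big],$$

where $q_j$ is a polynomial of degree at most two. By (4) and the mean value theorem for integrals, for each $r\ne0$ there are points $r_j\to r$ such that

$$q_j(r_j)\to2\omega\ln|r|-\alpha^2h(r).\tag{20}$$

Apply this on a finite set of nonzero points that uniquely determines a quadratic polynomial. Interpolation depends continuously on the nodes, so the coefficients of $q_j$ converge. The right side of (20) is therefore a polynomial of degree at most two on $\mathbb R^d\setminus\{0\}$.

Letting $r\to0$ forces $\omega=0$, which means $d=1$ and $T\ge T_c$. Since $h$ is even and $h(0)=0$, we get $h(y)=-Sy^2/2$. Finally $S\ge0$, because $\mathbb EV_1(y)^2=Sy^2+O(\ln|y|)$ at infinity. This is case (b).

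Now let $g=0$. Here Gaussianity at a single time is enough. The spectral representation of fields with stationary increments gives $V(y)=U\cdot y+W(y)$, with independent terms, $W(0)=0$ and $\mathbb EW(y)^2=o(|y|^2)$. Dividing characteristic functions shows that the velocity generated by $W$ alone is also Gaussian. We show that its tail is too light for this unless it vanishes.

Consider $D_R=\sup_y|W(y)|/(R^2+|y|^2)$. The supremum of $|W|$ on a unit cube at $x$ has Gaussian tails on the scale $C(1+|x|)$. A union bound shows that $\sup_y|W(y)|/(1+|y|)^{3/2}$ has finite mean, so $\mathbb ED_R\to0$ as $R\to\infty$. The largest variance among the variables defining $D_R$ is $o(R^{-2})$. Gaussian concentration then gives

$$R^{-2}\ln\mathbb P(D_R>1/8t)\to-\infty.$$

When $D_R\le1/8t$, Jensen's inequality yields

$$e^{\beta|X|^2/4t}\le\big\langle e^{\beta|y|^2/4t}\big\rangle\le5^{d/2}e^{\beta R^2/4t},$$

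so $|X|^2\le R^2+C$. Thus the tail of $X$ is lighter than that of any nonconstant Gaussian vector. Hence $X$ is constant, and it is zero by reflection symmetry. By homogeneity and continuity, the velocity generated by $W$ vanishes everywhere at time $t$. The convolution of $e^{-\beta W}$ with the heat kernel is then constant, and uniqueness for the Laplace transform gives $W=0$. This is case (a). ∎

We close by comparing dimensions for $h=0$. When $T\ge T_c$, the trace of (6) gives $\mathbb E|v|^2=1/(Tt)$ for every $d$, so each component has variance $1/(\alpha t)$. This is exactly the variance of the Gaussian factor in (3). Comparing the energy with the exponential rate of the tail would therefore suggest a Gaussian phase in every dimension. It is the power $\omega=d(d-1)T^2$ that excludes it. Freezing remains visible in the tail for every $d$: the rate $\alpha$ stays at $\sqrt d$ below $T_c$, and the exponent $\omega$ jumps there from $d-1$ to $d$.

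Some restriction like (1) is needed in Theorem 2. A sum of independent one-dimensional logarithmic potentials in orthogonal coordinates gives a Gaussian velocity at high viscosity in any dimension, but its covariance is singular along hyperplanes. We have not treated $\nu=0$, and we have not evaluated $A(d,T)$ for $d\ge2$. We also leave open whether, for $g>0$ and general $h$, Gaussianity at a single time already forces case (b).

**References**

[1] J. Bec and K. Khanin, Phys. Rep. **447** (2007) 1.

[2] M. Avellaneda, Commun. Math. Phys. **169** (1995) 45.

[3] P. Valageas, Phys. Rev. E **80** (2009) 016305; arXiv:0905.1910.

[4] S. Kida, J. Fluid Mech. **93** (1979) 337.

[5] Y. V. Fyodorov, P. Le Doussal and A. Rosso, EPL **90** (2010) 60004.

[6] Y. V. Fyodorov and P. Le Doussal, J. Stat. Phys. **164** (2016) 190; arXiv:1511.04258.

[7] R. Rhodes and V. Vargas, Probab. Surv. **11** (2014) 315; arXiv:1305.6221.

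[8] T. Madaule, R. Rhodes and V. Vargas, Ann. Appl. Probab. **26** (2016) 643; arXiv:1310.5574, Theorem 2.2.

[9] R. Chhaibi and J. Najnudel, arXiv:1904.00578.

[10] R. Rhodes and V. Vargas, Ann. Probab. **47** (2019) 3082.

[11] M. D. Wong, *Universal tail profile of Gaussian multiplicative chaos*, Probab. Theory Relat. Fields **177** (2020) 711.

[12] M. D. Wong, *Tail universality of critical Gaussian multiplicative chaos*, arXiv:1912.02755.

[13] N. Berestycki, Electron. Commun. Probab. **22** (2017), no. 27.

[14] J. Junnila, E. Saksman and C. Webb, Ann. Appl. Probab. **29** (2019) 3786; see also E. Powell, arXiv:2006.13767, Theorem 2.5.

[15] C. Stein, *Approximate Computation of Expectations* (IMS, Hayward, 1986).

[16] B. Duplantier, R. Rhodes, S. Sheffield and V. Vargas, Ann. Probab. **42** (2014) 1769; Commun. Math. Phys. **330** (2014) 283.

[17] J.-P. Kahane, Ann. Sci. Math. Québec **9** (1985) 105.
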